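# How Large Must a Transformer's Weights Be to Find the Most Frequent Token?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer whose dimension $d$ exceeds its vocabulary size $m$ can count by storing a histogram. Yehudai et al. argued that a smaller dimension must be paid for with polynomially large weights. Their bound, however, depends on the vocabulary through $m^{1/d}$, which is at most $2$ once $d\ge\log m$. We prove a polynomial lower bound whose exponent does not depend on $d$. Fix the depth $L$, let the context length $n$ be large, suppose $m\ge n^{\Omega(1)}$, and put $\mu=\min\{m,n\}$. There is $\delta=2^{-O(L)}$ such that a softmax transformer that finds the most frequent token, or its count, must have dimension, number of heads, or weight size above $\mu^\delta$, provided its readout tolerates errors of size $1/(n\mu^\delta)$ in the final state. Weight size is measured by norms and Lipschitz constants. Positional encodings, masks and MLP widths are arbitrary, and attention may concentrate on single tokens. Conversely, dimension, heads and weights of order $\mu^{1/(L-1)}$, up to logarithmic factors, suffice to compute the largest count. Counting a given query token needs only polylogarithmic dimension and weights.

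## 1 Introduction

Counting is among the simplest tasks on which language models fail. Yehudai et al. (2024) identified the vocabulary size as a source of this difficulty, using two tasks. **Query Count** (QC) asks how often the last token occurs. **Most Frequent Element** (MFE) asks for the largest count of any token. Both are easy when the dimension $d$ is at least the vocabulary size $m$. Their central thesis is that for $d<m$, a transformer of any depth can count only by using very large weights.

Their evidence is a packing argument: two of $m$ bounded embeddings must be close, so the network must stretch the distance between them. But $O(\log m)$ dimensions already keep all embeddings well separated. The thesis is therefore open in the range $\log m\ll d\ll m$, where language models operate.

This range is difficult for three reasons. First, two layers of logarithmic dimension do solve MFE when their weights are large, so a lower bound has to use the weights. Second, logits of order $\log n$ already let a head select a single token, so small weights do not make attention diffuse. Third, attention averages, so even the histogram solution stores counts in increments of $1/n$. A meaningful lower bound must let the readout see these increments. At that resolution one uniform head computes majority, and simulation by constant-depth AND/OR circuits is no longer possible.

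We say that a transformer has *scale* $W$ if its dimension, number of heads, embedding norms, and the norms and Lipschitz constants of its components are at most $W$. With $\mu=\min\{m,n\}$, our results are as follows.

- **MFE requires polynomial scale.** For fixed depth $L$, $m\ge n^{\Omega(1)}$ and large $n$, scale $\mu^\delta$ does not suffice, where $\delta=2^{-O(L)}$. This holds for every readout that sees the final state at resolution $1/(n\mu^\delta)$. On one input distribution, no such transformer is correct with probability above $1/2+\mu^{-\delta}$. This is our main result.
- **Small scale requires growing depth.** For the same vocabularies, polylogarithmic scale and resolution $1/(n\operatorname{polylog}n)$ force depth $\Omega(\log\log n)$.
- **The cost comes from taking the maximum.** At resolution $1/(10n)$, QC needs only one layer and scale $O(\log m\log n)$. At the same resolution, $L\ge 2$ unmasked layers solve MFE with scale $\mu^{1/(L-1)}$, up to logarithmic factors for fixed $L$.

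In these terms, the thesis holds for MFE when $d$ and the number of heads are below a small power of $\mu$, and it fails for QC.

## 2 Related Work

The closest work is Yehudai et al. (2024). Following Sanford et al. (2023), they prove a communication lower bound for MFE in one layer. For deep models they prove an end-to-end Lipschitz bound of order $\sqrt n\,m^{1/d}$ for unit-norm embeddings. Behrens et al. (2024) give one-layer counting constructions. Shaffy et al. (2026) determine the norms needed to count with one attention layer, a linear readout and two content symbols. These results do not give a polynomial cost of vocabulary for deep models with $d\ge\log m$.

Among general limitations, the softmax bounds of Hahn (2020) deteriorate exponentially with the logits. Hahn and Rofin (2024) study the cost of high sensitivity, but one token changes the MFE count by at most one, just as in QC. Unique hard attention is contained in $\mathsf{AC}^0$ (Hao et al., 2022) and cannot count even a binary alphabet. The $\mathsf{TC}^0$ upper bound of Merrill and Sabharwal (2023) does not exclude counting. Chen et al. (2024) prove lower bounds for deep decoders regardless of their weights, so their method cannot apply to a task that two small layers solve.

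Safran et al. (2024) and Safran (2026) study the width of ReLU networks for the maximum of real numbers. The latter obtains superlinear bounds with exponents that also decay exponentially in the depth. Our MLPs have unlimited width, and our inputs are discrete tokens.

The proof borrows several ideas. Restrictions were applied to hard attention by Hahn (2020). Approximate counting in constant depth goes back to Stockmeyer (1983), Ajtai (1983), and Ajtai and Ben-Or (1984). Sampling the inputs of a norm-bounded unit is Maurey's method, applied to deep networks by Barron and Klusowski (2018). Our information argument is modeled on round elimination (Miltersen et al., 1998), on Nayak's (1999) bound for quantum automata, and on decoding by repeated deletion (Kapralov et al., 2017).

## 3 Setting and Problem Setup

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mu=\min\{m,n\}$, with $m,n\ge2$. Norms are Euclidean unless marked, $\log$ has base $2$, and information is measured in nats. Constants in $O(\cdot)$ are absolute.

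### 3.1 Transformers

The input is $x\in[m]^n$. We allow up to $n$ further positions holding fixed symbols, such as a start token or padding. Position $i$ starts with a state $\mathbf h_i\in\mathbb R^d$ that is an arbitrary function of $i$ and its symbol. Each of the $L$ layers applies

$$
\alpha^h_{ij}=\frac{\exp\big(b^h_{ij}+\langle Q^h\mathbf h_i,K^h\mathbf h_j\rangle\big)}{\sum_{j'}\exp\big(b^h_{ij'}+\langle Q^h\mathbf h_i,K^h\mathbf h_{j'}\rangle\big)},\qquad
\mathbf h_i\leftarrow\Phi\Big(\mathbf h_i+\sum_{h=1}^H\sum_j\alpha^h_{ij}V^h\mathbf h_j\Big).
$$

In the standard model, $Q,K,V$ are matrices and $\Phi$ is the identity plus an MLP. We allow all four to be arbitrary maps $\mathbb R^d\to\mathbb R^d$ depending on the layer and position. The biases $b^h_{ij}\in\mathbb R\cup\{-\infty\}$ are unrestricted, except that each row has a finite entry. This includes causal and unmasked attention, and absolute, relative and rotary encodings. All parameters may depend on $m$ and $n$. Arithmetic is exact.

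The transformer has **scale at most $W$** if:

- $d,H\le W$ and all initial states have norm at most $W$;
- each map $f\in\{Q,K,V,\Phi\}$ is $W$-Lipschitz and satisfies $\|f(0)\|\le W$.

Normalization with a positive stabilizing constant can be included in these maps, and then counts toward $W$.

### 3.2 Counting Tasks

Let $c_a$ be the number of occurrences of token $a$. The answer to QC is $c_{x_n}$, and the answer to MFE is $\max_a c_a$. The *identity version* of MFE asks for a token attaining this maximum.

Let $\mathbf h(x)$ be the final state at a designated position. A *readout* is any measurable function $\psi$ on $\mathbb R^d$. The model is **correct on $x$ at resolution $r$** if $\psi(\mathbf h(x)+\zeta)$ is a correct answer whenever $\|\zeta\|\le r$. It *solves* the task at resolution $r$ if this holds for every $x$.

Some limit on resolution is necessary, since the average of the scalars $(n+1)^{-x_i}$ determines the whole histogram. Averaging one-hot embeddings works at resolution $1/(3n)$. Our lower bound allows a polynomially finer resolution than that.

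## 4 Query Count

We begin by showing that a large vocabulary does not force large weights for QC.

**Proposition 4.1.** *A transformer with a start token, one layer, one head, dimension $O(\log m)$ and scale $O(\log m\log n)$ solves QC at resolution $1/(10n)$.*

The head gives weight $1$ to each copy of the query, negligible weight to other tokens, and weight $n$ to the start token. It returns approximately $c/(c+n)$ for count $c$, and these values are $\Omega(1/n)$ apart. This is a small variation on known constructions: CountAttend (Yehudai et al., 2024), counting against a start token (Weiss et al., 2021), and giving that token a large weight (Shaffy et al., 2026). The proof is in Appendix A.

## 5 Most Frequent Element

The same head gives every position the count of its own token. We now show that comparing these counts is expensive, and that no other use of the layers avoids the cost.

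### 5.1 A Polynomial Lower Bound at Every Fixed Depth

**Theorem 5.1.** *There is an absolute constant $C>1$ with the following property. Let $L\ge1$ and*

$$2^{\sqrt{\log n}}\le W\le\mu^{C^{-L}}.$$

*There is a distribution on $[m]^n$, depending only on $n,L,W$, on which every $L$-layer transformer of scale at most $W$, with any readout, is correct for MFE at resolution $1/(nW)$ with probability at most $\frac12+\frac1W$. The same holds for the identity version.*

**Corollary 5.2.** *Fix $0<\epsilon\le1$ and suppose $m\ge n^\epsilon$.*

1. *Fix $L$, put $\delta=C^{-L}$, and let $n$ be sufficiently large. Suppose an $L$-layer transformer with a real-valued readout approximates the MFE count within $1/3$ on every input. Then its scale exceeds $\mu^\delta$, or its readout has Lipschitz constant above $n\mu^\delta/7$.*
2. *Transformers of scale $\operatorname{polylog}n$ that solve MFE at resolution $1/(n\operatorname{polylog}n)$ have depth $\Omega(\log\log n)$.*

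The argument has three parts. First, we fix most positions at random. On the remaining inputs, each head's attention weights are dominated by fixed numbers with a small sum. We use Boolean circuits only to approximate the attention weights within constant factors. The exact states, including their variations of size $1/n$, are retained.

Second, this domination lets us estimate how a unit changes under a small edit by examining a short random list of its inputs.

Third, we arrange the token counts in a staircase and hide one random bit in the height of each step. Solving MFE reveals the bit on the top step. Suppose a few units at some depth reveal that bit. We record their values once, then repeatedly remove the top step and update the record using sampled units one level below. The record is too short to contain all the bits that we recover. Hence a few units at the lower depth must already reveal such a bit. Repeating this on nested staircases leads to a small, fixed set of input positions that reveals a bit stored at random positions, which is impossible. Appendix B gives the proof.

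**Scope of the bound.** The theorem concerns one forward pass with Lipschitz components. It does not cover generated chains of thought or discontinuous operations inside the network. Its range of $W$ is nonempty only when $\mu\ge2^{C^L\sqrt{\log n}}$. Since $W$ is an upper bound on the scale, all smaller models are covered as well.

### 5.2 Upper Bound: Trading Scale for Depth

The exponent in Theorem 5.1 has to decrease with the depth.

**Theorem 5.3.** *For $2\le L\le n$, an unmasked $L$-layer transformer with a start token and scale*

$$O\big((L\mu^{1/(L-1)}+\log m)\log n\big)$$

*solves MFE at resolution $1/(10n)$.*

The first layer computes counts, and the others run a tournament with one head per contestant. Thus, for fixed $L\ge2$ and $m=n^{\Theta(1)}$, the least scale at this resolution is $n^{\Theta(1)}$ for MFE and at most polylogarithmic for QC.

## 6 Conclusions and Future Work

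At fixed depth and resolution near $1/n$, finding the most frequent token in a polynomially large vocabulary requires polynomial dimension, heads or weights. This remains true when embeddings are well separated and each individual count is easy to obtain.

We have not determined the optimal exponent, which lies between $2^{-O(L)}$ and $1/(L-1)$. It also remains to treat vocabularies between $\operatorname{polylog}n$ and $2^{O(\sqrt{\log n})}$, and to understand how the need for large weights affects training.

## A Proofs from Section 4

### Proof of Proposition 4.1

Let $r=\lceil\log m\rceil$ and $\beta=20\ln(2n)$. Encode each of the $r$ bits of a token $a$ in one-hot form, obtaining $\mathbf v_a\in\{0,1\}^{2r}$. Give the start token the zero code. The embedding also contains a constant coordinate, an empty register, and a flag $f_j$ that is $0$ at the start token and $1$ elsewhere.

Use the query $(\beta\mathbf v_{x_i},-\beta r,\ln n)$, the key $(\mathbf v_{x_j},f_j,1-f_j)$, and the value $f_j$, written to the register. The logit is $0$ for a matching token, at most $-\beta$ for any other input token, and $\ln n$ for the start token. The register at input position $i$ is therefore within $e^{-\beta}$ of $\phi(c_{x_i})$, where $\phi(c)=c/(c+n)$.

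Consecutive values of $\phi$ on $\{0,\dots,n\}$ differ by at least $1/(4n)$. Since $e^{-\beta}+1/(10n)<1/(8n)$, decoding to the nearest value is correct. All norms are $O(r\beta)$. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

We choose $C$ last, and no other constant depends on it. The hypotheses give $W^{C^L}\le\mu$ and $\log W\ge\sqrt{\log n}\ge C^L$. We may therefore assume that $W$ and $n$ exceed any given absolute constant, and that each quantity of the form $W^{2^{O(L)}}$ below is at most $\mu$.

The hard inputs allow two possible tokens at each position, except for a few fixed positions. We regard them as strings $z$ of at most $n$ bits.

#### B.1.1 From transformers to circuits

A *soft circuit* with parameter $w$ is layered, with the input bits at depth $0$. Every other gate $u$ computes a real value $y_u(z)$ from its children in the preceding layer. There are two types of gate.

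- A *local gate* has at most $w$ children and applies a function that is $w$-Lipschitz for the $\ell_\infty$ norm.
- A *pooling gate* computes $y_u=\ln\sum_v e^{b_{uv}+y_v}$, with any positive number of children and any real biases.

The *attention weights* of a pooling gate are $\alpha_{uv}(z)=e^{b_{uv}+y_v(z)-y_u(z)}$. They sum to $1$.

**Lemma B.1.** *The coordinates of the final state are gates at depth $D=3L+1$ in a soft circuit with at most $n^3$ gates and parameter $w=W^{C_1L}$, for an absolute constant $C_1\ge1$.*

*Proof.* A layer increases a bound $B\ge1$ on the state norms to at most $4W^3B$. So all states, queries, keys and values have norm at most some $B=W^{O(L)}$.

One layer of local gates computes the embeddings. For a given head, put $s_{ij}=\langle Q\mathbf h_i,K\mathbf h_j\rangle$. Coordinate $r$ of its output at position $i$ is

$$
\exp\Big(\ln\sum_j e^{b_{ij}+s_{ij}+\ln((V\mathbf h_j)_r+2B)}-\ln\sum_j e^{b_{ij}+s_{ij}}\Big)-2B,
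$$

where masked terms are omitted. Local gates compute the exponents without their biases. Pooling gates compute the two logarithms of sums. Further local gates finish this formula, add the heads and the residual, and apply $\Phi$. Identity gates carry the residual forward.

Each local gate has $O(W^2)$ children. The inner logarithm is applied to numbers in $[B,3B]$, and the outer exponential to numbers in $[\ln B,\ln 3B]$. Thus each local gate is $W^{O(L)}$-Lipschitz on its attainable inputs. It extends to all real inputs with the same constant by McShane's extension theorem. There are $O(LW^2n^2)\le n^3$ gates. ∎

Pooling is $1$-Lipschitz for $\ell_\infty$, so every gate satisfies

$$|y_u(z)-y_u(0)|\le w^D.\tag{1}$$

#### B.1.2 Dominating the attention weights

A *$\rho$-random restriction* independently leaves each bit free with probability $\rho$, and otherwise fixes it uniformly. We use two published results on Boolean circuits with NOT gates and unbounded fan-in AND and OR gates.

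- **Approximate majority** (Ajtai, 1983; Ajtai and Ben-Or, 1984). Circuits of constant depth and polynomial size distinguish strings with at least a $3/4$ fraction of ones from those with at most a $1/4$ fraction.
- **Switching** (Håstad, 2014; for this form see Rossman, 2019, and Harsha et al., 2023). There is an absolute $c$ such that, if $f$ has a circuit of depth $\Delta$ and size $M\ge2$, its $\rho$-random restriction has decision-tree depth at least $\kappa$ with probability at most $(\rho(c\log M)^\Delta)^\kappa$.

**Lemma B.2.** *Every gate has an approximation $\tilde y_u$ with $|\tilde y_u-y_u|\le1$ on all inputs. It takes $O(w^{2D})$ values, and its binary encoding is computed by a Boolean circuit of depth $O(D)$ and size $\exp(w^{O(D)})$.*

*Proof.* Let $\gamma=w^{-D}/10$. Input bits represent themselves. For any other gate, use a grid of spacing $\gamma$ in the interval of radius $w^D+2$ around $y_u(0)$. We evaluate each gate on the approximations of its children, with additional error at most $3\gamma$. The errors at successive depths then satisfy $e_k\le we_{k-1}+3\gamma$, so they never exceed $1$.

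A local gate reads $O(wD\log w)$ bits and can be implemented by its truth table.

For a pooling gate, let $\hat y=\ln\sum_v e^{b_{uv}+\tilde y_v}$ and fix a grid point $\theta$. Draw independent standard exponential variables $E_v$. Then

$$\Pr\big[E_v>e^{b_{uv}+\tilde y_v-\theta}\text{ for all }v\big]=\exp(-e^{\hat y-\theta}).$$

For fixed $(E_v)$, this event is an AND of functions of single values $\tilde y_v$. Its probability is at least $1/e+\gamma/4$ if $\hat y\le\theta-\gamma$, and at most $1/e-\gamma/4$ if $\hat y\ge\theta+\gamma$. A truth table on $O(\gamma^{-2})$ independent trials distinguishes these cases with probability at least $0.9$.

Take $O(n)$ independent copies of this test. By Hoeffding's inequality and a union bound over inputs, we can fix their randomness so that at least $3/4$ of the copies are right whenever $|\hat y-\theta|\ge\gamma$. Apply approximate majority. Do this for every $\theta$, and use one more truth table to select the largest $\theta$ declared to lie below $\hat y$. It is within $2\gamma$ of $\hat y$.

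Each gate costs constant depth and size $n^{O(1)}\exp(w^{O(D)})$. Since $\log n\le(\log w)^2$, the size bound follows. ∎

**Lemma B.3.** *Let $A=w^9$ and $\rho=w^{-C_2D^2}$, for a suitable absolute $C_2$. With probability at least $1-1/n$ over a $\rho$-random restriction, every pooling gate satisfies*

$$\sum_v\bar\alpha_{uv}\le A,\qquad\text{where }\bar\alpha_{uv}=\max_z\alpha_{uv}(z)\tag{2}$$

*and the maximum is over all inputs consistent with the restriction.*

*Proof.* Consider the predicates $\tilde y_v-\tilde y_u\ge\theta$, where $v$ is a child of $u$ and $\theta$ is an attainable difference. There are at most $n^6\cdot O(w^{4D})\le n^7$ of them. Each has a circuit of depth $O(D)$ and size $\exp(w^{O(D)})$.

Choose $C_2$ so that the switching bound is at most $w^{-\kappa}$, and put $\kappa=\lceil8\log n/\log w\rceil$. With probability at least $1-1/n$, all the restricted predicates have decision-tree depth below $\kappa$.

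In that event, $\tilde y_v-\tilde y_u$ attains its maximum on at least a $2^{-\kappa}$ fraction of the subcube. At these points $\alpha_{uv}\ge e^{-4}\bar\alpha_{uv}$. Hence $\bar\alpha_{uv}\le e^42^\kappa\,\mathbb E_z\alpha_{uv}(z)$. Sum over $v$ and use $2^\kappa\le2w^8$. ∎

#### B.1.3 The hard distribution

**Parameters.** Set

$$\Gamma=\lceil16(D+1)A^D/\rho\rceil,\qquad\Theta_D=\Gamma^2,\qquad\Theta_{k-1}=\Theta_k^{40},\qquad N_k=\Theta_k^4\quad(1\le k\le D).$$

Put $N_{D+1}=2$, $R_{D+2}=1$ and $R_k=(N_k+1)R_{k+1}$. Downward induction gives

$$R_{k+1}\le\Theta_k\quad(0\le k\le D),\qquad R_k\le2\Theta_k^5\quad(1\le k\le D).$$

Each $\Theta_k$ exceeds $\Gamma$, $A$, $w^D$, $\log n$ and $200$. Since $\Theta_0=W^{2^{O(L)}}$, we may assume $\Theta_0^{12}\le\mu$.

**Background.** Form $J=\Theta_0^3$ groups of $g=\lfloor n/J\rfloor$ positions. Position $i$ of group $j$ holds the token $(j,z_i)$. The fewer than $J$ remaining positions hold a filler token. This uses $2J+1\le m$ tokens.

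Draw a $\rho$-random restriction. By Hoeffding's inequality, except with probability $3Je^{-\rho^2g/50}\le1/n$, each group has at least $0.9\rho g$ free bits, and its number of fixed ones is within $0.1\rho g$ of $(1-\rho)g/2$. In the exceptional case, output a fixed sequence.

Otherwise, each group needs between $0$ and $0.6\rho g+1$ further ones to reach $\lceil g/2\rceil$. Fix more bits by a deterministic rule so that each group has exactly $\lceil g/2\rceil$ fixed ones and $\lfloor\rho g/4\rfloor$ free bits. Let $F$ be the remaining free set. Then $|F|\ge\rho n/16$.

**Slots.** A *slot* consists of a group and $D+1$ lists of free positions in that group, with list $k$ of length $R_k$. A *random slot* has a uniform group and, given that group, independent uniform entries. In particular, each entry is marginally uniform in $F$.

A slot can be assigned *digits* $(a_1,\dots,a_{D+1})$ with $0\le a_k\le N_k$. It then sets the first $a_kR_{k+1}$ entries of list $k$ to one, for each $k$. Its *height* is $\sum_ka_kR_{k+1}$, which orders digit vectors lexicographically.

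A collection of slots with digits defines an input: a free bit is one exactly when some slot sets it to one. Slots may overlap, and collections are counted with multiplicity.

**The staircase.** An *address* is an element of $[N_1]\times\dots\times[N_D]$. Independently give each address $\pi$ a random slot and a uniform *label* $X_\pi\in\{0,2\}$. Draw a uniform address $\tau$ and one more random slot $s^*$. Assign digits as follows, using lexicographic order.

- If $\pi\le\tau$, its slot gets $(\pi,X_\pi)$.
- If $\pi>\tau$, its slot gets the longest common prefix of $\pi$ and $\tau$, followed by zeros.
- The slot $s^*$ gets $(\tau,1)$.

This defines the distribution, which depends only on $n,L,W$.

There are at most $\Theta_0$ slots, each with at most $2\Theta_0$ entries. The probability that two slots share a group, or that a slot repeats a position, is at most

$$\frac{\Theta_0^2}{J}+\frac{2\Theta_0^3}{\lfloor\rho g/4\rfloor}\le\frac2{\Theta_0}.\tag{3}$$

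Without such collisions, a slot in group $j$ gives $(j,1)$ a count of $\lceil g/2\rceil$ plus its height. All other tokens have count at most $\lceil g/2\rceil$. The unique most frequent token belongs to $s^*$ if $X_\tau=0$, and to the slot at $\tau$ if $X_\tau=2$. The largest counts in these cases differ by one. Given $\tau$ and the slots, either version of MFE therefore reveals $X_\tau$.

From now until the final step, fix a background that is balanced as above and satisfies (2).

#### B.1.4 Estimating the change in a gate

For $i\in F$, define influence bounds $\lambda_u(i)$ recursively. An input gate has $\lambda_u(i)=1$ if it is bit $i$, and $0$ otherwise. For the other gates, put

$$\lambda_u=w\sum_v\lambda_v\quad\text{(local)},\qquad\lambda_u=\sum_v\bar\alpha_{uv}\lambda_v\quad\text{(pooling)}.$$

By (2) and $w^2\le A$, we have $\sum_i\lambda_u(i)\le A^D$. For inputs consistent with the background,

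$$|y_u(z')-y_u(z)|\le\sum_{i:z_i\ne z_i'}\lambda_u(i).$$

This follows by induction. At a pooling gate, convexity gives $y_u(z')-y_u(z)\le\sum_v\alpha_{uv}(z')(y_v(z')-y_v(z))$, and we may exchange $z$ and $z'$.

For a slot $s$, let $\lambda_u(s)$ be the sum, over its lists, of the average of $\lambda_u$ on the list. For a collection $S$, put

$$\lambda_u(S)=\sum_{s\in S}\lambda_u(s),\qquad\sigma_u(S)=\frac1n+\lambda_u(S).$$

For each fixed gate $u$, the definitions give

$$\lambda_u(s)\le\Gamma\ \text{ for every slot},\qquad\mathbb E\lambda_u(s)\le\Gamma/n\ \text{ for a random slot}.\tag{4}$$

They also give

$$w\sum_v\sigma_v(S)\le A\sigma_u(S)\quad\text{(local)},\qquad\sum_v\bar\alpha_{uv}\sigma_v(S)\le A\sigma_u(S)\quad\text{(pooling)}.\tag{5}$$

Call $z,z'$ an *$(S,k)$-pair* if they arise from the same slots, and their assignments differ only in digits $k,\dots,D+1$ of slots in $S$. The affected lists have length at most $R_k$, so

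$$|y_u(z')-y_u(z)|\le R_k\lambda_u(S).\tag{6}$$

**Lemma B.4.** *Let $u$ be a non-input gate, $S\subseteq S'$ collections of slots, and $q\ge w$ an integer. Let $\eta>0$ satisfy $\eta\sigma_v(S')\le1$ for all gates $v$. There are a random list of at most $q$ children of $u$, whose law depends only on $u,S,q$, and an estimator with the following property.*

*Fix any $(S,k)$-pair $z,z'$. For each listed child $v$, give the estimator $y_v(z)$ and $y_v(z')$ with independent centered Gaussian errors of standard deviation $\eta\sigma_v(S')$. Its error $\mathcal E$ in estimating $y_u(z')-y_u(z)$ satisfies, for every $r>0$,*

$$\mathbb E\min\{1,|\mathcal E|/r\}\le12A\Big(1+\sigma+\frac\sigma r\Big)\Big(\frac{R_k}{\sqrt q}+\eta\Big),\qquad\text{where }\sigma=\sigma_u(S').$$

*Proof.* For a local gate, list all children and evaluate the gate on the two noisy tuples. By (5), $\mathbb E|\mathcal E|\le2A\eta\sigma$.

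For a pooling gate, omit the index $u$ from $\alpha$ and $b$. Draw $v_1,\dots,v_q$ independently from

$$p_v=\frac{\bar\alpha_v}{2\sum_{v'}\bar\alpha_{v'}}+\frac{\bar\alpha_v\sigma_v(S)}{2\sum_{v'}\bar\alpha_{v'}\sigma_{v'}(S)}.$$

By (2) and (5), $\bar\alpha_v/p_v\le2A$ and $\bar\alpha_v\sigma_v(S)/p_v\le2A\sigma$.

Let $U=\frac1q\sum_j\alpha_{v_j}(z)/p_{v_j}$, and define $U'$ in the same way at $z'$. Both have mean $1$ and summands in $[0,2A]$. So both have expected distance at most $2A/\sqrt q$ from $1$. By (6),

$$|\alpha_v(z)-\alpha_v(z')|\le\bar\alpha_v|\ln\alpha_v(z)-\ln\alpha_v(z')|\le\bar\alpha_vR_k\big(\lambda_v(S)+\lambda_u(S)\big).$$

Thus $U-U'$ is an average of independent mean-zero terms bounded by $4AR_k\sigma$, and $\mathbb E|U-U'|\le4AR_k\sigma/\sqrt q$.

Let $\tilde U,\tilde U'$ be obtained by multiplying each summand by the exponential of its Gaussian error. For standard normal $\xi$ and $0\le t\le1$,

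$$\mathbb E|e^{t\xi}-1|\le(e^{2t^2}-2e^{t^2/2}+1)^{1/2}\le3t.$$

By (5), both $\mathbb E|\tilde U-U|$ and $\mathbb E|\tilde U'-U'|$ are at most $3A\eta\sigma$.

The estimator evaluates $\ln\big(\frac1q\sum_je^{b_{v_j}+y_{v_j}}/p_{v_j}\big)$ on the noisy values at $z'$ and at $z$, and subtracts. Its error is exactly $\ln\tilde U'-\ln\tilde U$. By Markov's inequality, the probability that $\tilde U$ or $\tilde U'$ is below $1/2$ is at most $8A/\sqrt q+12A\eta\sigma$. Otherwise $|\mathcal E|\le2|\tilde U-\tilde U'|$. Hence

$$\mathbb E\min\{1,|\mathcal E|/r\}\le\frac{8A}{\sqrt q}+12A\eta\sigma+\frac\sigma r\Big(\frac{8AR_k}{\sqrt q}+12A\eta\Big),$$

which implies the claim. ∎

#### B.1.5 Removing one layer

For $0\le k\le D$, a *level-$k$ scheme* specifies the following fixed objects:

- a suffix $a\in[N_{k+1}]\times\dots\times[N_D]$;
- a collection $P$ of at most $\Theta_k$ *helper* slots;
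- a list of at most $\Theta_k$ *tests* $(u,e)$, where $u$ is a gate at depth $k$ and $e$ assigns digits $k+1,\dots,D+1$ to every helper.

It is evaluated in the following experiment.

1. Draw a uniform prefix $\tau_{\le k}\in[N_1]\times\dots\times[N_k]$.
2. Give independent random slots and labels to all *outer addresses*, meaning those that do not begin with $\tau_{\le k}$. Assign their digits by the staircase rule. For these addresses, the rule depends on $\tau$ only through $\tau_{\le k}$.
3. Draw a random *target* slot and a uniform label $X\in\{0,2\}$. Give the target the digits $(\tau_{\le k},a,X)$.
4. For each test $(u,e)$, give each helper $s$ the digits $(\tau_{\le k},e(s))$. Read $y_u$ on the input defined by the outer slots, the target and the helpers. Add independent centered Gaussian noise of standard deviation $r_u=\sigma_u(P)/\Theta_k$.

A predictor sees $\tau_{\le k}$, all slots and the noisy readings, but no labels. The *value* of the scheme is the largest probability with which a predictor guesses $X$. Let $\mathrm{val}_k$ be the largest value of a level-$k$ scheme.

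At level $0$, the tests read at most $\Theta_0$ fixed input bits. The label $X$ affects only two entries of the target slot, each uniform in $F$. Unless one of them is read, the readings are independent of $X$ given the slots. Therefore

$$\mathrm{val}_0\le\frac12+\frac{2\Theta_0}{|F|}\le\frac12+\frac1{\Theta_0}.\tag{7}$$

**Lemma B.5.** *For $1\le k\le D$, we have $\mathrm{val}_k\le\mathrm{val}_{k-1}+3/\Theta_k$.*

*Proof.* Fix a level-$k$ scheme and a predictor with success probability $p$. Write

$$\Theta=\Theta_k,\qquad N=\Theta^4,\qquad q=\Theta^{32},\qquad\eta=\Theta^{-40}=1/\Theta_{k-1}.$$

Let $p_t$ be the success probability conditional on $\tau_k=t$, so that $p=\frac1N\sum_tp_t$.

*Step 1: couple the $N$ experiments.* Draw $\tau_{<k}$, and draw slots and labels for all addresses that do not begin with it. These slots keep their staircase digits throughout.

Independently draw random slots $s_1,\dots,s_N$ with labels $X_1,\dots,X_N$. Also draw bundles $\mathcal B_1,\dots,\mathcal B_{N-1}$, each containing an independent random slot and label for every suffix $a'\ne a$. There are at most $R_{k+1}\le\Theta$ suffixes, so the $s_i$ and the bundles together contain at most $\Theta^5$ slots.

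For $t\in[N]$ and a helper assignment $e$, define the input $z_{t,e}$ as follows.

- For $i\le t$, slot $s_i$ gets $(\tau_{<k},i,a,X_i)$.
- For $i<t$, the slot of $\mathcal B_i$ with suffix $a'$ gets $(\tau_{<k},i,a',\text{its label})$.
- All remaining $s_i$ and bundle slots get $(\tau_{<k},0,\dots,0)$.
- Each helper $s$ gets $(\tau_{<k},t,e(s))$.

For each $t$, this is exactly the level-$k$ experiment conditional on $\tau_k=t$, with target $s_t$ and label $X_t$. To identify the outer addresses, place $s_i$ at $(\tau_{<k},i,a)$. Place $\mathcal B_i$ under the prefix $(\tau_{<k},i)$ if $i<t$, and under $(\tau_{<k},i+1)$ otherwise.

For $0\le t\le N$, let $S_t$ consist of $P$, all bundle slots, and $s_{t+1},\dots,s_N$. For $t\ge1$, the inputs $z_{t,e}$ and $z_{N,e}$ form an $(S_t,k)$-pair.

*Step 2: store one short record.* Let $Z$ contain $y_u(z_{N,e})$ for every test $(u,e)$, rounded to a multiple of $r_u/\Theta^2$. By (1) and $r_u\ge1/(n\Theta)$, each entry takes at most $3\Theta^4n$ values. So the entropy of $Z$ satisfies

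$$\mathrm{Ent}(Z)\le\Theta\ln(3\Theta^4n)\le2\Theta^2.\tag{8}$$

*Step 3: update it from the layer below.* For each $t$ and each test $(u,e)$, apply Lemma B.4 with fresh randomness to the pair $z_{t,e},z_{N,e}$, with $S=S_t$ and $S'=S_0$. Its hypothesis holds because (4) gives $\sigma_v(S_0)\le2\Theta^6$. Let $Y_t$ contain all the lists and noisy child values produced for $t$.

From $Z$, $Y_t$ and the slots, estimate each $y_u(z_{t,e})$ by subtracting the estimated change from the recorded value. The gate $u$ is fixed by the scheme, so (4) gives

$$\mathbb E\frac{\sigma_u(S_0)}{r_u}\le\Theta\big(1+n\,\mathbb E\lambda_u(S_0\setminus P)\big)\le2\Theta^7.$$

By Lemma B.4, the sum over tests of $\mathbb E\min\{1,|\text{total error}|/r_u\}$ is at most

$$\Theta\Big(\Theta^{-2}+12\Theta\cdot3\Theta^7\,(2\Theta^{-11}+\Theta^{-40})\Big)\le\frac1\Theta+\frac{108}{\Theta^2}\le\frac2\Theta.$$

Two Gaussians of standard deviation $r$ whose means differ by $\Delta$ have total variation distance at most $\min\{1,|\Delta|/r\}$. Add fresh noise of standard deviation $r_u$ to each estimate and run the original predictor. It guesses $X_t$ with probability at least $p_t-2/\Theta$.

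*Step 4: discard the record.* Define

$$\mathcal K_t=\big(\tau_{<k},\ \text{all slots},\ \text{bundle labels},\ X_{t+1},\dots,X_N,\ Y_t,\dots,Y_N\big).$$

For $t\ge2$, the tuple $\mathcal K_{t-1}$ contains both $\mathcal K_t$ and $X_t$. Hence

$$I(X_t;Z\mid\mathcal K_t)\le\mathrm{Ent}(Z\mid\mathcal K_t)-\mathrm{Ent}(Z\mid\mathcal K_{t-1}).$$

For $t=1$, the mutual information is at most $\mathrm{Ent}(Z\mid\mathcal K_1)$. Summing and using (8) gives $\sum_tI(X_t;Z\mid\mathcal K_t)\le2\Theta^2$.

The predictor in Step 3 uses only $(Z,\mathcal K_t)$. Replace $Z$ by a fresh sample from its conditional law given $\mathcal K_t$. By Pinsker's inequality, this lowers the success probability by at most $\sqrt{I(X_t;Z\mid\mathcal K_t)/2}$. By concavity, the average loss over $t$ is at most $\sqrt{\Theta^2/N}=1/\Theta$. Thus, for some $t$, the label $X_t$ can be guessed from $\mathcal K_t$ alone with probability at least $p-3/\Theta$. Fix this $t$.

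*Step 5: obtain a level-$(k-1)$ scheme.* Let $\omega$ consist of the bundles and their labels, the pairs $(s_i,X_i)$ for $i\ne t$, and the lists of children in $Y_t,\dots,Y_N$.

These lists were drawn using only the collections $S_{t'}$ with $t'\ge t$, none of which includes $s_t$. Consequently, $\omega$ is independent of the tuple formed by $\tau_{<k}$, $s_t$, $X_t$, and the slots and labels at addresses not beginning with $\tau_{<k}$. Fix a value of $\omega$ for which the conditional success probability is at least $p-3/\Theta$.

The new scheme has suffix $(t,a)$ and helpers $P'=S_0\setminus\{s_t\}$, with $s_t$ as its random target. Every value in $Y_t,\dots,Y_N$ is now a reading of a fixed gate at depth $k-1$ on some input $z_{t',e}$ with $t\le t'\le N$. On each such input, the target has digits $(\tau_{<k},t,a,X_t)$, and each slot of $P'$ has digits $\tau_{<k}$ followed by fixed digits. These are valid level-$(k-1)$ tests. There are at most $2\Theta Nq\le\Theta_{k-1}$ tests and at most $\Theta+\Theta^5\le\Theta_{k-1}$ helpers.

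The new experiment supplies readings with noise of standard deviation $\eta\sigma_v(P')\le\eta\sigma_v(S_0)$. Its predictor knows $s_t$, so it can add independent Gaussian noise to reach the latter level. It thereby reproduces $\mathcal K_t$, with the correct joint law with $X_t$ conditional on $\omega$. Hence $\mathrm{val}_{k-1}\ge p-3/\Theta$. ∎

#### B.1.6 Completing the proof

By (7), Lemma B.5 and the growth of the $\Theta_k$,

$$\mathrm{val}_D\le\frac12+\frac7{\Theta_D}.$$

For each value of $s^*$, take the level-$D$ scheme with $P=\{s^*\}$ and $e(s^*)=1$, with one test for each coordinate of the final state. Its experiment is the hard distribution, conditional on the background and $s^*$, with a Gaussian vector $\zeta$ added to that state. Averaging over $s^*$ and using (4),

$$\mathbb E\|\zeta\|\le\frac{W(1+\Gamma)}{n\Theta_D},\qquad\text{so}\qquad\Pr\Big[\|\zeta\|>\frac1{nW}\Big]\le\frac{2W^2}{\Gamma}.$$

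Suppose that $\|\zeta\|\le1/(nW)$, that the slots have no collisions, and that the model is correct on the input at resolution $1/(nW)$. Then applying its readout to the noisy state reveals $X_\tau$, for either version of MFE.

Include the collision probability (3), and the probability at most $2/n$ that the background is unbalanced or violates (2). The model is correct with probability at most

$$\frac12+\frac7{\Theta_D}+\frac{2W^2}\Gamma+\frac2{\Theta_0}+\frac2n\le\frac12+\frac1W,$$

because $n\ge\Theta_0\ge\Theta_D\ge\Gamma\ge W^9$. ∎

### B.2 Proof of Corollary 5.2

For part 1, take $W=\mu^\delta$, which is at least $2^{\sqrt{\log n}}$ for large $n$. If the readout is $(nW/7)$-Lipschitz, a perturbation of size $1/(nW)$ leaves its output within $1/3+1/7<1/2$ of the count. Rounding then solves MFE at resolution $1/(nW)$. By Theorem 5.1, the scale exceeds $W$.

For part 2, take $W=2^{\sqrt{\log n}}$, which eventually exceeds every fixed power of $\log n$. Theorem 5.1 applies whenever $C^L\le\epsilon\sqrt{\log n}$, so a solution must have $C^L>\epsilon\sqrt{\log n}$. ∎

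### B.3 Proof of Theorem 5.3

Let $B=\lceil\mu^{1/(L-1)}\rceil$. Give input position $i$ a name $\nu_i\in[B]^{L-1}$ that encodes its token if $m\le n$, and its position otherwise. Extend the embedding of Appendix A by one-hot codes for the digits of $\nu_i$ and by $B$ empty scratch coordinates.

The first layer is that of Proposition 4.1. After it, $\Phi$ replaces the register by its minimum with $f_i$, so the start token holds $0$.

We maintain the following invariant, up to errors bounded below. Before round $r$, input position $i$ holds the maximum of $\phi(c_{x_j})$ over all $j$ whose names agree with $\nu_i$ in digits $r,\dots,L-1$. This is true for $r=1$.

Round $r\in[L-1]$ is one layer with a head for each $a\in[B]$. Its logit from $i$ to an input position $j$ is $-\beta$ times the number of violated conditions among

$$\nu_j(r)=a,\qquad\nu_j(r')=\nu_i(r')\quad(r'>r).$$

Its logit to the start token is $-\beta/2$. These logits are bilinear in the embeddings. The head averages the registers into scratch coordinate $a$.

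By the invariant, all positions satisfying the conditions hold the same value. The head returns this value, or $0$ if there is no such position, with additional error at most $(n+1)e^{-\beta/2}$. The map $\Phi$ sets the register to the minimum of $f_i$ and the largest scratch coordinate, and clears the scratch coordinates. It is an $O(1)$-Lipschitz ReLU network, and it establishes the invariant for $r+1$.

After the last round, every input position holds $\phi(\max_ac_a)$ with error at most $e^{-\beta}+L(n+1)e^{-\beta/2}<1/(40n)$. Decoding as in Appendix A works at resolution $1/(10n)$. The dimension is $O(LB+\log m)$, there are $B$ heads, and all norms are $O((LB+\log m)\log n)$. ∎
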